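\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}\,}
\newcommand{\R}{{\bf R}}
\newcommand{\cE}{{\cal E}}
\newcommand{\tr}{{\rm tr}\,}

\begin{document}

\title{Asymptotics of an empirical bridge of regression under all linear orderings of many regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We order $n$ regression residuals by a linear combination of $m$ regressors and maximize the empirical bridge over all such combinations. We find the first-order asymptotics of this maximum as $m\to\infty$, $m=o(n)$, under the linear model and under alternatives of size $\sqrt{m/n}$. The errors are i.i.d., have finite variance and are independent of the regressors. We assume that the standardized projections of the regressors are uniformly square integrable and uniformly non-atomic, and that their quadratic forms obey a law of large numbers. Under the linear model the maximum is $(c_*+o_P(1))\sqrt m$ for every log-concave law of the regressors, with an explicit $c_*\approx 0.8896$. For other laws of our class the constant can be larger, but by less than $0.001$.
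\end{abstract}

\section{Introduction}

A test based on partial sums of residuals needs an order of the observations. MacNeill \cite{MN} and Bischoff \cite{Bi} used the order in time. Stute \cite{St} cumulated residuals along regressors, and Stute and Zhu \cite{SZ} along the fitted index. Kovalevskii \cite{Ko} took the order induced by an auxiliary variable and found the Gaussian limit of the empirical bridge. Chebunin and Kovalevskii \cite{CK} treated several orderings jointly. The number $m$ of regressors is fixed in these papers.

A few orderings can miss a departure from linearity. By the Cram\'er--Wold theorem, the orderings by all linear combinations of regressors miss none. Escanciano \cite{Es} built a test on this fact for fixed $m$. Tests for growing $m$ reduce to one direction under the hypothesis \cite{TZ}, use weighted residual processes \cite{TGZ}, \cite{HLX}, or combine $p$-values of separate projections \cite{TTZ}.

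We study the maximum of the empirical bridge over all linear orderings. The Vapnik--Chervonenkis theory bounds it by a multiple of $\sqrt m$. To our knowledge, its exact asymptotics was not known even for Gaussian regressors. The closest results concern extreme projections of a Gaussian sample, without regression \cite{DF}, \cite{BKN}, \cite{MZ}. Abbara et al. \cite{AAKZ} related maxima over half-spaces to ground states of spin glasses and studied them by the heuristic replica method.

We prove a variational formula for the maximum in the whole range $m\to\infty$, $m=o(n)$, under conditions (A1)--(A3) below. The regressors need not be Gaussian or mutually independent. We solve the variational problem under the hypothesis, exactly for log-concave regressors and within $0.001$ in general. This gives one critical value for the whole class of designs. The formula also shows which local alternatives the test detects.

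The main new step is Lemma 2. Typical projections of a high-dimensional law are nearly Gaussian \cite{DF}, but a maximum is not attained at a typical projection. We split the sphere of \emph{all} directions into $e^{o(m)}$ cells. Inside a cell the projections behave as one common random variable plus an independent Gaussian field. The maximum over a cell is then bounded by the ground state formula for spherical spin glasses \cite{CS}, \cite{JT}, and this bound is attained. Partitions based on a small set of gradients come from Chatterjee and Dembo \cite{CD} and Eldan \cite{El}. Our entropy estimate uses a Gaussian shift, as in Lata{\l}a \cite{La}.

\section{Main result and corollaries}

Let $x,x_1,\ldots,x_n$ be i.i.d. random rows in $\R^m$ with law $P$ and a nondegenerate covariance matrix. Let $\xi=(1,x)$, $\xi_i=(1,x_i)$ and
\begin{equation}\label{model}
\eta_i=\xi_i\theta+\sigma\sqrt{m/n}\;g(x_i)+e_i,\qquad i=1,\ldots,n.
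\end{equation}
The errors $e_i$ are i.i.d. and independent of the regressors. They have a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. The objects $m$, $P$, $\theta$, $g$ may depend on $n$. The linear regression hypothesis is $g=0$. Throughout the paper
\[
m\to\infty,\qquad m/n\to0 .
\]

Let $\widehat\varepsilon_i$ be the least squares residuals of $\eta_i$ on $\xi_i$, and $\widehat\sigma^2=\sum\widehat\varepsilon_i^2/n$. Take a unit vector $u$ for which the numbers $u\cdot x_i$ are distinct, and order the rows by these numbers. Let $\widehat\Delta_k(u)$ be the sum of the first $k$ residuals in this order. The empirical bridge $Z_n^0(u,\cdot)$ is the polygonal line through the points $(k/n,\ \widehat\Delta_k(u)/(\widehat\sigma\sqrt n))$, $0\le k\le n$. It needs no centering because the model has an intercept. Put
\[
T_n=\sup_u\ \max_{0\le t\le1}|Z_n^0(u,t)| .
\]

Invertible affine maps of the regressors do not change $T_n$, and the affine part of $g$ can be moved into $\theta$. So we assume without loss of generality that
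\[
\E x=0,\qquad \E x^Tx=I,\qquad \E g(x)\xi=0 .
\]
We need three conditions.

\medskip
(A1) The variables $(u\cdot x)^2$ and $g(x)^2$ are uniformly integrable over all $n$ and all unit $u$.

(A2) $\sup P(|u\cdot x-z|\le\varepsilon)\to0$ as $\varepsilon\to0$. The supremum is over all $n$, unit $u$ and real $z$.

(A3) $\Delta_n:=m^{-1}\sup_B\E|xBx^T-\tr B|\to0$. The supremum is over symmetric matrices of operator norm at most $1$.

\medskip
Condition (A3) is the usual sufficient condition for the Marchenko--Pastur law, see \cite{Ya}.

Let $\psi(q)=\sum_{j\ge1}a_jq^j$ with $a_j\ge0$. The Crisanti--Sommers functional at zero temperature is
\[
\cE(\psi)=\frac12\inf_\gamma\left\{\psi'(0)\gamma(0)+\int_0^1\Big(\psi''(q)\gamma(q)+\frac1{\gamma(q)}\Big)dq\right\}.
\]
Here $\gamma$ runs over continuous concave nonincreasing functions on $[0,1]$ that are positive on $[0,1)$. For an affine function $\ell=\ell(x)$ put
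\[
\psi_\ell(q)=\frac1{2\pi}\int_0^q\left(\frac{\E e^{-\ell^2/(1+r)}}{\sqrt{1-r^2}}-\big(\E e^{-\ell^2/2}\big)^2\right)dr .
\]
Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\medskip
{\bf Theorem 1} {\em If (\ref{model}) and (A1)--(A3) hold, then $T_n/\sqrt m-c_n\to0$ in probability. Here}
\[
c_n=\sup_\ell\big\{\E g(x)\Phi(\ell(x))+\cE(\psi_\ell)\big\},
\]
{\em and the supremum is over all affine functions $\ell$ on $\R^m$.}

\medskip
We show in Section 4 that the equation
\begin{equation}\label{root}
\frac{(\alpha-\sin\alpha)\cos\alpha}{(1-\cos\alpha)\sin\alpha}=\frac{y\log y-y+1}{(y-1)^2},
\qquad y=\frac{1+\cos\alpha}{\cos^2\alpha},
\end{equation}
has a unique root $\alpha\in(\pi/4,\pi/2)$. Put
\[
c_*=\frac1{\sqrt{2\pi}}\left(\frac{\log y}{y-1}\,\tan^{3/2}\alpha+\int_\alpha^{\pi/2}\sqrt{\tan t}\,dt\right).
\]
Numerically, $\alpha\approx1.255$ and $c_*\approx0.8896$.

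\medskip
{\bf Corollary 1} {\em Let $g=0$ and let (A1)--(A3) hold.

1) We have $c_*\le c_n\le c_*+0.00093$.

2) If $\E(u\cdot x)^4\le9$ for all unit $u$, then $c_n=c_*$.}

\medskip
The next corollary needs no further conditions on the regressors.

\medskip
{\bf Corollary 2} {\em If $g=0$ and $P$ has a log-concave density for every $n$, then $T_n/\sqrt m\to c_*$ in probability.}

\medskip
The interval in Corollary 1 cannot be reduced to a point.

\medskip
{\bf Corollary 3} {\em Let $g=0$. Let the coordinates of $x$ be i.i.d. with a fixed continuous distribution function $F$, mean $0$ and variance $1$. Then (A1)--(A3) hold, and $T_n/\sqrt m$ converges in probability to a constant $c(F)$. If the fourth moment of $F$ is at most $9$, then $c(F)=c_*$. There is an $F$ with bounded support and $c(F)>c_*$.}

\medskip
{\bf Corollary 4} {\em Let (A1)--(A3) hold. Fix $c\ge c_*+0.001$, or any $c>c_*$ if the moment bound of Corollary 1 holds. Reject the hypothesis when $T_n>c\sqrt m$.

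1) If $g=0$, the probability of rejection tends to $0$.

2) Under (\ref{model}) it tends to $1$ if $\liminf c_n>c$, and to $0$ if $\limsup c_n<c$. In particular, it tends to $1$ if $\liminf\E g(x)1_{A_n}(x)>c$ for some half-spaces $A_n$.}

\medskip
Part 1 also covers a single linear ordering chosen after looking at the responses. All these results are of first order. We do not find the fluctuations of $T_n$, and we do not consider the cost of computing it. An example at the end of Section 4 shows that (A3) cannot be omitted.

\section{Proof of Theorem 1}

The letters $A,B$ denote closed half-spaces. Let $P_n$ be the empirical law of the regressors, and let $\|\cdot\|$, $\|\cdot\|_n$ be the norms in $L^2(P)$, $L^2(P_n)$. Put $\tau_R(s)=\max(-R,\min(s,R))$ and
\[
L(A)=\E\xi1_A(x),\qquad f_A=1_A-L(A)\cdot\xi .
\]
Along one ordering, $L$ is the induced Lorenz curve of \cite{Ko}. The coordinates of $\xi$ are orthonormal, so
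\begin{equation}\label{bessel}
\|f_A-f_B\|^2=P(A\triangle B)-|L(A)-L(B)|^2 .
\end{equation}
Let $W$ be the isonormal Gaussian process on $L^2(P)$, and
\[
M_n=\E\sup_A\big\{W(f_A)+\sqrt m\,\E g1_A\big\}.
\]
We prove that $T_n=M_n+o_P(\sqrt m)$ and $M_n=(c_n+o(1))\sqrt m$. We use four known facts.

\medskip
(F1) Call a set \emph{small} if it can be covered by $(C/\varepsilon)^{Cm}$ balls of radius $\varepsilon$ for each $\varepsilon\in(0,1)$. Indicators of half-spaces form a small set in $L^2$ of every probability measure. For fixed $R$, so do the functions $\tau_R(a\cdot\xi)$, and sums and products of two such families. Suppose that a process has sub-Gaussian increments in a metric in which its index set is small. By Dudley's bound, its expected largest increment over distances at most $\delta\le1$ is at most $C\sqrt m\,\omega(\delta)$, where $\omega(\delta)=\delta\sqrt{\log(2/\delta)}$. By symmetrization, $\sup|P_n-P|=O_P(\sqrt{m/n})$ over each of the above families, and
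\[
\E\sup_A\Big|n^{-1/2}\sum r_i1_A(x_i)\Big|\le C\sqrt{m\,\E r_1^2}
\]
for centered i.i.d. $r_i$ independent of the regressors. See \cite[Sections 2.2, 2.6, 2.14]{VW}.

(F2) Let two Gaussian vectors of length $k$ have equal means. If the variances of their corresponding increments differ by at most $\varepsilon$, then their expected maxima differ by at most $\sqrt{\varepsilon\log k}$ \cite{Ch1}.

(F3) Let $p$ be a seminorm on $\R^m$ and let $N$ be a standard normal vector. The Euclidean unit ball can be covered by $\exp(C(\E p(N)/\varepsilon)^2)$ sets of $p$-diameter at most $\varepsilon$. This is the dual Sudakov inequality \cite[Section 3.3]{LT}.

(F4) Let $\psi$ be a polynomial with nonnegative coefficients and $\psi(0)=0$. Let $Y$ be the centered Gaussian process on the unit sphere of $\R^k$ with covariance $\psi(v\cdot v')$. Then $\E\max Y/\sqrt k\to\cE(\psi)$ as $k\to\infty$; see \cite[Theorem 1]{CS} and \cite{JT}. These papers have a deterministic linear term of strength $\sqrt{\psi'(0)}$. Our linear term is $\sqrt{\psi'(0)}\,N\cdot v$. It reduces to theirs by a rotation, since $|N|/\sqrt k\to1$ in $L^1$.

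\medskip
{\bf Lemma 1} {\em Under (A1) and (A2), $T_n=M_n+o_P(\sqrt m)$.}

\medskip
{\em Proof.} We may take $\sigma=1$. Let $X$ be the matrix with rows $\xi_i$, and let $H$ be the projection on its column space. Put $\widehat G=X^TX/n$ and $L_n(A)=P_n\xi1_A$. The initial segments of the orderings are exactly the sets cut from the sample by half-spaces. So are their complements, and the residuals sum to zero. Hence
\begin{equation}\label{half}
\widehat\sigma T_n=\max_A\,n^{-1/2}\sum_i\widehat\varepsilon_i1_A(x_i),
\qquad \widehat\varepsilon=(I-H)\big(e+\sqrt{m/n}\,g\big).
\end{equation}
Since $\E|He|^2\le m+1$, we have $\widehat\sigma\to1$ in probability. Also $M_n=O(\sqrt m)$ by (F1). So it suffices to study the maximum in (\ref{half}).

{\em Step 1: the design.} Let $\rho_R$ be the supremum of $\E((a\cdot\xi)^2-\tau_R(a\cdot\xi)^2)$ over $n$ and $|a|\le1$. By (A1), $\rho_R\to0$ as $R\to\infty$. The function $|s-\tau_R(s)|$ is 1-Lipschitz and at most $s^2/R$. Symmetrization and contraction give
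\[
\E\sup_{|a|\le1}P_n|a\cdot\xi-\tau_R(a\cdot\xi)|\le1/R+4\sqrt{(m+1)/n}.
\]
Apply (F1) to the truncated functions and then remove the truncation. We obtain
\begin{equation}\label{ulln}
(P_n-P)(A\triangle B)\to0,\qquad |L_n(A)-L(A)|\to0,\qquad (P_n-P)g1_A\to0
\end{equation}
in probability, uniformly in $A,B$. For each fixed $R$ we also have
\begin{equation}\label{ulln2}
\sup_{|a|\le1}|(P_n-P)\tau_R(a\cdot\xi)^2|\to0
\end{equation}
in probability. So the least eigenvalue of $\widehat G$ is at least $1-o_P(1)$. The variables $|\xi|^2/(m+1)$ are uniformly integrable, so $\tr\widehat G/(m+1)\to1$ in probability. Therefore, for some $\varepsilon_n\to0$, the following holds with probability tending to one. All eigenvalues of $\widehat G$ are at least $1-\varepsilon_n$, and the spectral projection $\Pi$ on the eigenvalues above $1+\varepsilon_n$ has rank at most $\varepsilon_nm$.

Next, $\|Hg\|_n\le\|g-\tau_R(g)\|_n+(1+o_P(1))|P_n\xi\tau_R(g)|$. Since $\E g\xi=0$, we have $|\E\xi\tau_R(g)|\le\|g-\tau_R(g)\|$. Also $\E|(P_n-P)\xi\tau_R(g)|^2\le R^2(m+1)/n$. By (A1), $\|Hg\|_n\to0$ in probability.

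We now condition on the regressors and treat them as a nonrandom sequence with all these properties.

{\em Step 2: linearization.} The contribution of $g$ to the sum in (\ref{half}) is $\sqrt m(\E g1_A+o(1))$, uniformly in $A$. Replace $e_i$ by a bounded function $e_i'$ of $e_i$ with mean $0$ and variance $1$. By (F1) and the bound for $|H(e-e')|$, the maximum changes in mean by at most $C\sqrt{m\,\E(e_1-e_1')^2}$. So we may assume that the errors are bounded.

Let $w=n^{-1/2}\sum e_i\xi_i$. The contribution of the errors to (\ref{half}) is
\[
n^{-1/2}\sum e_i1_A(x_i)-w\widehat G^{-1}L_n(A)^T .
\]
The covariance matrix of $w$ is $\widehat G$. Hence $\E|w|^2=O(m)$ and $\E|w(\widehat G^{-1}-I+\Pi)|^2=o(m)$. Put
\[
a_A=L(A)(I-\Pi),\qquad h_A=1_A-a_A\cdot\xi .
\]
Up to $o_P(\sqrt m)$, the maximum in (\ref{half}) is equal to
\begin{equation}\label{lin}
\sup_A\Big\{n^{-1/2}\sum e_ih_A(x_i)+\sqrt m\,\E g1_A\Big\}.
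\end{equation}
Also $\E\sup_A|W(f_A)-W(h_A)|\le\sqrt{{\rm rank}\,\Pi}=o(\sqrt m)$. So we may replace $f_A$ by $h_A$ in $M_n$.

{\em Step 3: Gaussian approximation.} The eigenvalues of $\widehat G$ on the range of $I-\Pi$ tend to $1$. So the family $\{h_A\}$ is small in both norms, and (\ref{ulln}) gives
\begin{equation}\label{metric}
\|h_A-h_B\|_n^2=\|h_A-h_B\|^2+o(1)\le4P(A\triangle B)+o(1)
\end{equation}
uniformly. Let ${\cal A}$ be a $\delta$-net of half-spaces for the metric $P(A\triangle B)^{1/2}$, with $\log|{\cal A}|\le C_\delta m$. By (F1), restriction to ${\cal A}$ changes (\ref{lin}) and $M_n$ by at most $(C\omega(\delta)+o(1))\sqrt m$ in mean.

Put $h_A^R=1_A-\tau_R(a_A\cdot\xi)$. By (\ref{ulln2}),
\begin{equation}\label{trunc}
\|h_A-h_A^R\|_n^2\le P_n(a_A\cdot\xi)^2-P_n\tau_R(a_A\cdot\xi)^2\le\rho_R+o(1).
\end{equation}
Hence the replacement of $h_A$ by $h_A^R$ in (\ref{lin}) changes the maximum over ${\cal A}$ by at most $C_\delta\sqrt{m(\rho_R+o(1))}$ in mean. The new maximum is Lipschitz in each $e_i$ with constant $(R+1)/\sqrt n$. By the Efron--Stein inequality its variance is at most $(R+1)^2$.

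We compute its mean by Lindeberg's method, as in \cite{Ch2}. Replace $\max_{\cal A}y_A$ by $\beta^{-1}\log\sum_{\cal A}e^{\beta y_A}$, with $\beta=\Lambda\sqrt m$. The error is at most $C_\delta\sqrt m/\Lambda$. The third derivative of the new function in $e_i$ is at most $C\beta^2(R+1)^3n^{-3/2}$ in absolute value. Replacing the $e_i$ one by one with standard normal variables therefore changes its mean by $O(m/\sqrt n)=o(\sqrt m)$.

For normal errors, (F2), (\ref{metric}) and (\ref{trunc}) show that the expected maximum differs from $\E\max_{\cal A}\{W(h_A)+\sqrt m\,\E g1_A\}$ by at most $(C_\delta\rho_R^{1/4}+o(1))\sqrt m$. Let $n\to\infty$, $\Lambda\to\infty$, $R\to\infty$ and $\delta\to0$, in this order. \hfill$\square$

\medskip
For a function $\chi$ on $\R^m$ put
\[
\Psi_\chi(w)=e^{|w|^2/2}\,\E\chi(x)e^{iw\cdot x}.
\]
For Gaussian regressors $\Psi_1$ is constant. The next lemma shows that in general it is nearly constant along a very large set of directions, from every bounded starting point.

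\medskip
{\bf Lemma 2} {\em Under (A1) and (A3) there are closed convex symmetric sets $V_n\subset\R^m$ with three properties.

1) The unit sphere can be split into $e^{o(m)}$ sets $U$ with $U-U\subset V_n$.

2) A uniform unit vector of any given linear hyperplane lies in $V_n$ with probability tending to one.

3) If $w_n,w_n'$ are bounded and $w_n-w_n'\in CV_n$ for a constant $C$, then $\Psi_\chi(w_n)-\Psi_\chi(w_n')\to0$ for $\chi=1$ and for $\chi=g$.}

\medskip
{\em Proof.} Let first $\chi=\chi_n$ be any real function with $|\chi|\le1$. Put
\[
K_\chi(w)=\E\chi(x)(x-iw)e^{iw\cdot x}\in{\bf C}^m .
\]
Then $\nabla\Psi_\chi(w)=ie^{|w|^2/2}K_\chi(w)$, and $|K_\chi(w)|\le1+|w|$ by Bessel's inequality. Fix $R$ and $\varepsilon$. We claim that every $\varepsilon$-separated subset of $\{K_\chi(w):|w|\le R\}$ has at most $e^{o(m)}$ points.

The Jacobian matrix of $K_\chi$ at any point $y$ is the sum of $iJ(y)$, where
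\[
J(y)=\E\chi(x)e^{iy\cdot x}(x^Tx-I),
\]
and a matrix of rank one and norm at most $|y|$. The matrix $J_1={\rm Re}\,J(y)$ is symmetric, and its operator norm is at most $2$. By (A3),
\[
\tr J_1^2=\E\chi(x)\cos(y\cdot x)\,(xJ_1x^T-\tr J_1)\le2m\Delta_n .
\]
The same bound holds for the imaginary part.

Fix $\Lambda$, put $t=\Lambda/\sqrt m$, and let $N$ be standard normal in $\R^m$. For $|w|\le R$ the Gaussian Poincar\'e inequality gives
\[
\E|K_\chi(w+tN)-\E K_\chi(w+tN)|^2\le2t^2(4m\Delta_n+R^2+\Lambda^2)\to0 .
\]
Integration over $N$ gives
\[
\E K_\chi(w+tN)=\E\chi(x)\big((1+t^2)x-iw\big)e^{iw\cdot x}e^{-t^2|x|^2/2}.
\]
By (A3), $e^{-t^2|x|^2/2}\to e^{-\Lambda^2/2}$ in $L^2$. With Bessel's inequality we obtain
\begin{equation}\label{shift}
\sup_{|w|\le R}\E\big|K_\chi(w+tN)-e^{-\Lambda^2/2}K_\chi(w)\big|^2\to0 .
\end{equation}
Thus $K_\chi(w)$ can be recovered from $w$ plus a noise of any fixed length $\Lambda$.

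Let $K_\chi(w_1),\ldots,K_\chi(w_k)$ be $\varepsilon$-separated, $|w_j|\le R$. The sets
\[
D_j=\{y:\ |e^{\Lambda^2/2}K_\chi(y)-K_\chi(w_j)|<\varepsilon/2\}
\]
are disjoint. For large $n$, (\ref{shift}) and the Cauchy--Schwarz inequality give
\[
1/4\le{\bf P}(w_j+tN\in D_j)^2\le e^{|w_j|^2/t^2}\,{\bf P}(tN\in D_j).
\]
Summing over $j$, we get $k\le4\exp(R^2m/\Lambda^2)$. The claim follows because $\Lambda$ is arbitrary.

For an integer $R$ define the seminorm
\[
p_R(v)=\max_\chi\sup_{|w|\le R}|v\cdot K_\chi(w)|,\qquad \chi\in\{1,\tau_1(g),\ldots,\tau_R(g)\}.
\]
By the claim, $\E p_R(N)\le\varepsilon\E|N|+o(\sqrt m)$ for every $\varepsilon$. So $\E p_R(N)=o(\sqrt m)$. Choose $R_n\to\infty$ and $\varepsilon_n\to0$ so slowly that $\E p_{R_n}(N)=o(\varepsilon_n\sqrt m)$. Put $V_n=\{v:p_{R_n}(v)\le\varepsilon_n\}$.

Property 1 is (F3). Projecting $N$ on a hyperplane does not increase $\E p_{R_n}(N)$, so property 2 follows from Markov's inequality. Integrating $\nabla\Psi_\chi$ from $w_n'$ to $w_n$ gives property 3 for $\chi=1$ and for $\chi=\tau_j(g)$ with fixed $j$. Since $\E|g-\tau_j(g)|\le\|g\|^2/j$, it holds for $\chi=g$ too. \hfill$\square$

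\medskip
{\bf Lemma 3} {\em Let (A1)--(A3) hold. Let $\bar u\in\R^m$ and $z\in\R$ depend on $n$, and let $s=(1-|\bar u|^2)^{1/2}$ be positive and bounded away from zero. Put $\ell=(\bar u\cdot x-z)/s$ and $A_u=\{u\cdot x\ge z\}$. Then}
\[
\E g1_{A_u}=\E g\Phi(\ell)+o(1),\qquad
\|f_{A_u}-f_{A_{u'}}\|^2=2(\psi_\ell(1)-\psi_\ell(Q))+o(1),
\]
{\em uniformly over unit vectors $u,u'\in\bar u+V_n$ with $Q:=1-|u-u'|^2/(2s^2)\ge-1$.}

\medskip
{\em Proof.} Take any sequences of such $u,u'$. All the laws below are tight. So we may pass to a subsequence on which they converge, and on which $s$, $Q$ and $z\in[-\infty,\infty]$ converge. By (A2), the limit laws of $u\cdot x$ and $u'\cdot x$ have no atoms. All factors multiplying the indicators below are bounded in $L^2$. So we can pass to the limit in the expectations.

For fixed $t,t'$ we have $tu+t'u'-(t+t')\bar u\in(|t|+|t'|)V_n$ and
\[
|tu+t'u'|^2-(t+t')^2|\bar u|^2=s^2(t^2+2Qtt'+t'^2).
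\]
Lemma 2 gives, for $\chi=1$ and $\chi=g$,
\[
\E\chi e^{i(tu+t'u')\cdot x}=e^{-s^2(t^2+2Qtt'+t'^2)/2}\,\E\chi e^{i(t+t')\bar u\cdot x}+o(1).
\]
Let $\zeta,\zeta'$ be standard normal variables with correlation $Q$, jointly Gaussian and independent of $x$. We see that $(u\cdot x,u'\cdot x)$ and $(\bar u\cdot x+s\zeta,\ \bar u\cdot x+s\zeta')$ have the same limit law. The same is true for the signed measures obtained with the weight $g$. This gives the first assertion.

The derivative of a bivariate normal distribution function in the correlation is equal to the density. Hence
\[
P(A_u\triangle A_{u'})=\frac1\pi\int_Q^1\frac{\E e^{-\ell^2/(1+r)}}{\sqrt{1-r^2}}\,dr+o(1).
\]
By (\ref{bessel}) it remains to show that
\begin{equation}\label{lor}
|L(A_u)-L(A_{u'})|^2=2(1-Q)(\E\phi(\ell))^2+o(1).
\end{equation}
If $Q\to1$, both sides tend to zero. Suppose that $\lim Q<1$. The first coordinate of the vector in (\ref{lor}) is $P(A_u)-P(A_{u'})=o(1)$. Let $d=\E x(1_{A_u}-1_{A_{u'}})$ be the rest of this vector.

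For unit vectors $a$ orthogonal to $u-u'$ we have $|ta+t'u|=|ta+t'u'|$. By Lemma 2, the pairs $(a\cdot x,u\cdot x)$ and $(a\cdot x,u'\cdot x)$ have the same limit law. So $a\cdot d\to0$ for every sequence of such $a$. In the remaining direction,
\[
(u-u')\cdot d=s\,\E(\zeta-\zeta')\big(1_{\{\ell+\zeta\ge0\}}-1_{\{\ell+\zeta'\ge0\}}\big)+o(1)
=2s(1-Q)\E\phi(\ell)+o(1).
\]
Since $|u-u'|^2=2s^2(1-Q)$, we get (\ref{lor}). \hfill$\square$

\medskip
Let ${\cal S}$ be the set of series $\psi=\sum_{j\ge1}a_jq^j$ with $a_j\ge0$ and $\psi'(q)\le(1-q^2)^{-1/2}$ on $[0,1)$. Mehler's formula for the Hermite polynomials,
\[
\frac{e^{-y^2/(1+q)}}{\sqrt{1-q^2}}=e^{-y^2}\sum_{j\ge0}{\rm He}_j(y)^2\frac{q^j}{j!},
\]
shows that $2\pi\psi_\ell$ and $\psi_\ell$ belong to ${\cal S}$. For $\psi\in{\cal S}$ we have $\psi(1)-\psi(q)\le\arccos q$ on $[-1,1]$. Taking $q=1-1/k$ gives $\sum_{j>k}a_j\le Ck^{-1/2}$. So ${\cal S}$ is compact in the $l^1$ norm of the coefficients.

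The functional $\cE$ is continuous on ${\cal S}$. Indeed, it increases in each coefficient. It is subadditive, as the choice $\gamma=\min(\gamma_1,\gamma_2)$ shows. Hence $|\cE(\psi_1)-\cE(\psi_2)|\le\cE(\psi)$, where the coefficients of $\psi$ are the absolute differences of those of $\psi_1,\psi_2$. Multiples of $\gamma=(1-q)^{3/4}$ give
\[
\cE(\psi)^2\le C\int_0^1\psi'(q)(1-q)^{-1/4}dq .
\]
This tends to zero with $\psi(1)$, because $\psi'(q)\le2(1-q)^{-1/2}$.

\medskip
{\bf Lemma 4} {\em Let $\psi_n\in{\cal S}$, and let $S_n$ be a nonempty subset of the unit sphere of $\R^k$, $k/m\to1$. Suppose that half-spaces $A_v$, $v\in S_n$, satisfy}
\[
\|f_{A_v}-f_{A_{v'}}\|^2=2(\psi_n(1)-\psi_n(v\cdot v'))+o(1)
\]
{\em uniformly. Then $\E\sup_vW(f_{A_v})\le(\cE(\psi_n)+o(1))\sqrt m$. Equality holds if the uniform measure of $S_n$ tends to one.}

\medskip
{\em Proof.} By compactness we may assume that $\psi_n\to\psi$ in ${\cal S}$. Let $\psi^{(j)}$ be the Taylor polynomial of $\psi$ of degree $j$, and let $Y$ be its process from (F4). We have $\E(Y(v)-Y(v'))^2\le\pi|v-v'|$. So the sphere is small in the metric of $Y$, uniformly in $j$.

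Restrict both processes to a Euclidean $\delta^2$-net of $S_n$. By (F1), the expected suprema change by at most $(C\omega(\delta)+o(1))\sqrt m$. On the net we apply (F2) and get
\[
\limsup_n m^{-1/2}\Big|\E\sup_{S_n}W(f_{A_v})-\E\sup_{S_n}Y\Big|\le C\omega(\delta)+C_\delta\,j^{-1/4}.
\]
Clearly $\E\sup_{S_n}Y\le\E\max Y$. An independent uniform rotation preserves the law of $Y$. It makes a maximizer uniform and independent of the maximum. So $\E\sup_{S_n}Y\ge\mu_n\E\max Y-C$ when $S_n$ has uniform measure $\mu_n$. Now use (F4), let $j\to\infty$, and then let $\delta\to0$. \hfill$\square$

\medskip
We finish the proof of Theorem 1. It is enough to prove each bound along a further subsequence of any subsequence. Taking $\ell=t(u\cdot x-z)$ with $t\to\infty$, we first note that
\begin{equation}\label{drift}
c_n\ge\sup_A\E g1_A .
\end{equation}

{\em Upper bound for $M_n$.} By (A2), Chebyshev's inequality and (F1), we may restrict the half-spaces $\{u\cdot x\ge z\}$ to $z\in m^{-1}{\bf Z}\cap[-m,m]$. The error is $o(\sqrt m)$.

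Take a set $U$ of the partition in Lemma 2. Let $\bar u$ be the point of its closed convex hull nearest to the origin, and $s^2=1-|\bar u|^2$. For $u\in U$ we have $u-\bar u\in V_n$ by convexity. Also $u\cdot\bar u\ge|\bar u|^2$, so $|u-\bar u|\le s$. If $s>0$, map $U$ into the unit sphere of $\R^{m+1}$ by
\[
v(u)=\Big((u-\bar u)/s,\ \sqrt{1-|u-\bar u|^2/s^2}\Big).
\]
Split $U$ into $m$ parts on which the last coordinate varies by at most $1/m$. On each part, $v(u)\cdot v(u')=Q+O(m^{-2})$ in the notation of Lemma 3, and $Q\ge-1$. A \emph{cell} is such a part together with a value of $z$. If $s=0$, then $U$ is a single point and needs no splitting.

There are $e^{o(m)}$ cells, and $\|f_A\|\le1$. By Gaussian concentration, $M_n$ exceeds the largest expected supremum over one cell by at most $o(\sqrt m)$. Choose this cell for every $n$. We may assume that its $s$ converges.

If $s\to0$, then $P(A_u\triangle A_{u'})\to0$ uniformly on the cell, by (A2). The expected supremum of $W(f_A)$ on the cell is then $o(\sqrt m)$, and we use (\ref{drift}). If $\lim s>0$, then Lemmas 3 and 4 bound the expected supremum over the cell by $(\E g\Phi(\ell)+\cE(\psi_\ell)+o(1))\sqrt m$. In both cases $M_n\le(c_n+o(1))\sqrt m$.

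{\em Lower bound for $M_n$.} Let $\ell=w\cdot x+w_0$ attain $c_n$ up to $o(1)$. Suppose that $|w|\to\infty$. Then $|\ell|\to\infty$ in probability by (A2), so $\cE(\psi_\ell)\to0$. Also $\E g\Phi(\ell)=\E g1_{\{\ell\ge0\}}+o(1)$. The single half-space $\{\ell\ge0\}$ gives $M_n\ge(c_n-o(1))\sqrt m$.

Suppose now that $w$ is bounded. Fix a linear hyperplane orthogonal to $w$, and let $S_n$ be the set of its unit vectors that lie in $V_n$. Put
\[
s=(1+|w|^2)^{-1/2},\qquad \bar u=sw,\qquad z=-sw_0,\qquad u=\bar u+sv,\quad v\in S_n .
\]
Lemma 3 applies with the given $\ell$ and with $Q=v\cdot v'$. The measure of $S_n$ tends to one by Lemma 2. Lemma 4 gives $M_n\ge(c_n-o(1))\sqrt m$.

Thus $M_n=(c_n+o(1))\sqrt m$, and Theorem 1 follows from Lemma 1. \hfill$\square$

\section{Proofs of the corollaries}

Put $\psi_*(q)=\arcsin q-q$. The function $\ell=0$ gives $2\pi\psi_\ell=\psi_*$. Note that $\cE(t\psi)=\sqrt t\,\cE(\psi)$. We first find the minimizer for $\psi_*$. The verification follows the optimality criteria of \cite{CS}, \cite{JT}. We give it directly, since $\psi_*''$ is unbounded.

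At $\cos\alpha=1/3$ the two sides of (\ref{root}) are $0.1528\ldots$ and $0.1555\ldots$. At $\cos\alpha=0.3$ they are $0.1402\ldots$ and $0.1390\ldots$. So there is a root with $0.3<\cos\alpha<1/3$.

Take any root $\alpha\in(\pi/4,\pi/2)$ and put $a=\sin\alpha$. Then $y=a\psi_*''(a)/\psi_*'(a)$. Let
\[
f(q)=\psi_*''(q)^{-1/2}=q^{-1/2}(1-q^2)^{3/4},\qquad
b=yf(a)=\frac{1+\cos\alpha}{\sqrt{\sin\alpha\cos\alpha}} .
\]
We have $f''/f=\frac34(q^{-2}-q^2(1-q^2)^{-2})$. Thus $f''$ has one simple zero, at $1/\sqrt2$, and $f$ is strictly concave on $[a,1]$. Let $\gamma_*=f$ on $[a,1]$, and let $\gamma_*$ be linear on $[0,a]$ with $\gamma_*(0)=b$. Direct integration gives
\[
\kappa:=\int_0^1\frac{dq}{\gamma_*(q)}=\frac{ay\log y}{b(y-1)}+\int_\alpha^{\pi/2}\sqrt{\tan t}\,dt=\sqrt{2\pi}\,c_* .
\]

\medskip
{\bf Lemma 5} {\em The function $\gamma_*$ is concave. For every admissible $\gamma$,}
\begin{equation}\label{gap}
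\int_0^1\Big(\psi_*''\gamma+\frac1\gamma\Big)dq\ge2\kappa+\int_0^1\frac{(\gamma-\gamma_*)^2}{\gamma\gamma_*^2}\,dq,
\end{equation}
{\em with equality for $\gamma=\gamma_*$. In particular, $\cE(\psi_*)=\kappa$.}

\medskip
{\em Proof.} Define $D$ on $[0,a]$ by $D''=\gamma_*^{-2}-\psi_*''$ and $D(0)=D'(0)=0$. Then
\[
D'(a)=\frac a{bf(a)}-\psi_*'(a)=0,\qquad
D(a)=a\psi_*'(a)\frac{y\log y-y+1}{(y-1)^2}-\psi_*(a)=0 .
\]
The last equality is (\ref{root}). By Rolle's theorem, $D''$ has at least two zeros in $(0,a)$. The sign of $D''$ is that of $f-\gamma_*$. This difference also vanishes at $a$. It has at most three zeros in $(0,a]$, counted with multiplicity, since its second derivative has one. So all three zeros are simple, and the signs on $(0,a)$ are $+,-,+$.

It follows that $f'(a)<\gamma_*'(a-)$, so $\gamma_*$ is concave. It also follows that $D'$ is first positive and then negative, so $D\ge0$. For concave $\gamma$, two integrations by parts give
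\[
\int_0^a(\psi_*''-\gamma_*^{-2})\gamma\,dq=\int_{(0,a)}D\,d(-\gamma')\ge0,
\]
with equality for $\gamma_*$. On $[a,1)$ we have $\psi_*''=\gamma_*^{-2}$. Finally, $\gamma/\gamma_*^2+1/\gamma=2/\gamma_*+(\gamma-\gamma_*)^2/(\gamma\gamma_*^2)$. \hfill$\square$

\medskip
By (\ref{gap}) the minimizer is unique, so the root of (\ref{root}) is unique. On the interval $0.3<\cos\alpha<1/3$ the value $b$ is monotone, and $2.378<b<2.431$. The formula for $\kappa$ gives $\kappa<1.152+2\sqrt{\cot\alpha}<2.35$. Also $\kappa\ge\int_0^1\sqrt{\psi_*''}\,dq=\pi/\sqrt2>2.221$. Hence
\begin{equation}\label{num}
0<b-\kappa<0.21,\qquad 11(b-\kappa)<b .
\end{equation}

{\em Proof of Corollary 1.} The choice $\ell=0$ gives $c_n\ge c_*$. For any other $\ell$ we use $\gamma_*$ as a trial function. Let $\nu(dq)=-\gamma_*'(q)dq$. This measure has mass $b$ and a nondecreasing density. Since $\gamma_*(1)=0$,
\[
\psi'(0)\gamma_*(0)+\int_0^1\psi''\gamma_*\,dq=\int\psi'\,d\nu,\qquad \psi\in{\cal S}.
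\]
For $\psi_*$ this is equal to $\kappa$ by Lemma 5. So $\int(1-q^2)^{-1/2}d\nu=\kappa+b$. Put $k(q)=2/(1+q)$. Then
\[
\int_q^1\Big(\frac{k(r)}{\sqrt{1-r^2}}-2\Big)dr=2\sqrt{\frac{1-q}{1+q}}-2(1-q)\ge0 .
\]
The density of $\nu$ is nondecreasing, so $\int k(q)(1-q^2)^{-1/2}d\nu\ge2b$.

Put $d=1-e^{-\ell^2/2}$, $d_1=\E d$ and $d_2=\E d^2$. Note that $d_2\le d_1$. By convexity in $k\in[1,2]$,
\[
\E(1-d)^k\le(2-k)\E(1-d)+(k-1)\E(1-d)^2=1-d_2-k(d_1-d_2).
\]
Therefore
\[
\int2\pi\psi_\ell'\,d\nu\le(\kappa+b)(1-d_2)-2b(d_1-d_2)-b(1-d_1)^2=\kappa+(b-\kappa)d_2-bd_1^2 ,
\]
and
\begin{equation}\label{excess}
\cE(\psi_\ell)\le c_*+\frac{(b-\kappa)d_2-bd_1^2}{2\sqrt{2\pi}} .
\end{equation}
Since $d_2\le d_1$, the last term is at most $(b-\kappa)^2/(8b\sqrt{2\pi})<0.00093$. This proves part 1.

For part 2 let $\ell\ne0$. Write $\ell=\mu+s\zeta$, where $s\ge0$ and $\zeta=u\cdot x$ for a unit $u$. Since $\E\zeta^4\le9$, we have $|\E\zeta^3|=|\E\zeta(\zeta^2-1)|\le\sqrt8$. Hence
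\[
11(\E\ell^2)^2-\E\ell^4\ge10\mu^4+(4|\mu|s-\sqrt2s^2)^2\ge0 .
\]
Consider $d/d_1$ and $\ell^2/\E\ell^2$ as functions of $\ell^2$. Their sum is increasing. Their difference has mean zero and changes sign once, from plus to minus, because $d/\ell^2$ is decreasing. So the product of the sum and the difference has a nonpositive mean. This gives
\[
d_2/d_1^2\le\E\ell^4/(\E\ell^2)^2\le11 .
\]
By (\ref{num}), the last term in (\ref{excess}) is nonpositive. \hfill$\square$

\medskip
{\em Proof of Corollary 2.} Each projection $u\cdot x$ is log-concave, with mean $0$ and variance $1$. Such a variable has a density bounded by an absolute constant. Its fourth moment is at most $9$, the value for the centered exponential law \cite{Ei}. This gives (A1), (A2) and the moment bound of Corollary 1. By Klartag \cite{Kl}, an isotropic log-concave law satisfies ${\bf Var}\,h(x)\le C\log m\;\E|\nabla h(x)|^2$ for smooth $h$. So ${\bf Var}(xBx^T)\le4Cm\log m$ for the matrices in (A3), and $\Delta_n\to0$. \hfill$\square$

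\medskip
{\em Proof of Corollary 3.} Split each coordinate into a bounded centered part and a centered part of small variance. The first parts give projections with bounded fourth moments, which proves (A1). The diagonal part of $xBx^T-\tr B$ is $o(m)$ in $L^1$, uniformly in $B$, by truncation. The off-diagonal part has variance at most $2m$. This proves (A3). For (A2), use the continuity of $F$ when $\max_j|u_j|\ge\delta$ and the Lindeberg theorem otherwise, and let $\delta\to0$.

The number $c_n$ depends only on $m$, is nondecreasing in $m$, and is bounded. So it has a limit $c(F)$. If $F$ has fourth moment $\mu_4\le9$, then $\E(u\cdot x)^4=3+(\mu_4-3)\sum u_j^4\le9$, and $c(F)=c_*$.

By (\ref{num}) we can fix $b'\in(\kappa,b)$. If $\gamma(0)<b'$, then $\gamma<b'$ everywhere, and the last integral in (\ref{gap}) is at least a positive constant depending only on $b'$. If $\gamma(0)\ge b'$, adding $tq$ to $\psi_*$ adds at least $tb'$ to the expression minimized in $\cE$. Hence, for all small $t>0$,
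\begin{equation}\label{field}
\cE(\psi_*+tq)\ge\kappa+tb'/2 .
\end{equation}
Fix such a $t$ with $\sqrt{1-t}\,(\kappa+tb'/2)>\kappa$. Let $\beta$ be Bernoulli with mean $t$, and let $\upsilon$ be independent and uniform on $[0,1]$. Let $F$ be the standardized law of $\beta+\varepsilon\upsilon$. Some affine function $\ell$ of the first regressor has the law of $\varepsilon^{-1/2}(\beta+\varepsilon\upsilon)$. As $\varepsilon\to0$,
\[
2\pi\psi_\ell\to(1-t)\arcsin q-(1-t)^2q=(1-t)(\psi_*+tq)
\]
in ${\cal S}$. By (\ref{field}) and the continuity of $\cE$, we have $c(F)>c_*$ for small $\varepsilon$. \hfill$\square$

\medskip
Corollary 4 follows from Theorem 1, Corollary 1 and (\ref{drift}).

\medskip
It remains to show that (A3) cannot be omitted. Let $g=0$ and $x=\rho N$, where $N$ is standard normal in $\R^m$. Let $\rho$ be independent of $N$ and take two fixed positive values, with $\E\rho^2=1$ and $\E\rho^4\le3$. Then (A1), (A2) and the moment bound of Corollary 1 hold. The proof of that corollary gives $c_n=c_*$. The half-spaces $\{v\cdot x\ge0\}$ satisfy the condition of Lemma 4 on the whole sphere, with $2\pi\psi_n=\psi_*+q\,{\bf Var}\,\rho$. Lemmas 1 and 4 do not use (A3). By (\ref{field}) and the monotonicity of $\cE$, the ratio $T_n/\sqrt m$ exceeds a constant larger than $c_*$ with probability tending to one.

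\end{document}
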